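\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bR}{\mathbf R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\B}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\title{The Extremal Index of Sums and Maxima on Sparse Random Networks under the Kesten--Goldie Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ nodes receives a random number of uniformly chosen followers. Its score is either the sum or the maximum of its own input and of the followers' scores multiplied by random weights $A_j$. We assume $E\sum_jA_j^\alpha=1$, together with moment and non-arithmeticity conditions, and treat two cases. In the regular case, $E\sum_jA_j^s<1$ for some $s<\alpha$ with $s\le1$. In the critical case, $\alpha<1$ and $E\sum_jA_j^\alpha\log A_j=0$. We find the limiting probability that all scores are finite. Given this event, the largest sums and maxima converge jointly to a Poisson cluster process. In the regular case they have the same extremal index $\theta\in(0,1)$, for which we give a formula. In the critical case the tails are still asymptotic to multiples of $x^{-\alpha}$, but $\theta=0$, and the largest scores have Fr\'echet limits on the scale $(n/\log n)^{1/\alpha}$.
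\end{abstract}

\section{Introduction}

Sums and maxima with a random number of terms are standard descriptions of the influence of a node in a network. The PageRank of a typical node and its max-linear analogue are modelled by
\begin{equation}\label{sfpe}
R\overset{d}{=}Q+\sum_{j=1}^NA_jR_j,\qquad R^*\overset{d}{=}Q\vee\bigvee_{j=1}^NA_jR_j^*,
\end{equation}
where $N$ is the in-degree, $Q$ is a personal input, and $R_j$, $R_j^*$ are independent copies of $R$, $R^*$ \cite{VL,JO12,JO15}. These equations determine one-dimensional distributions. The size of the largest score in a network also depends on how large scores cluster, which is measured by the extremal index \cite{LLR}.

Markovich and Rodionov \cite{MR} showed that the row sums and row maxima of an array inherit both the tail index and the extremal index of a unique heaviest column. Markovich \cite{M21} allowed several heaviest columns and interpreted them as communities of a network with cycles; see also \cite{M22,MV}. In these works the indices of the communities are part of the hypotheses. In a closed network, however, the followers' scores are themselves produced by the recursion. One must then ask whether an extremal index exists, what its value is, and whether sums and maxima still share it.

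We answer these questions for the direct finite version of \eqref{sfpe}. A \emph{row} is a random vector $(Q,N,A_1,\dots,A_N)$ with $Q>0$, $N\in\{0,1,\dots\}$ and $A_j>0$. Its entries may be arbitrarily dependent. The nodes $v\in[n]=\{1,\dots,n\}$ receive i.i.d.\ rows. Independently, their followers $U_{v,j}$, $j\le N_v$, are i.i.d.\ uniform on $[n]$. The multigraph $G_n$ has an edge of weight $A_{v,j}$ from $U_{v,j}$ to $v$. The scores $\bR_v=(R_v,R_v^*)$ are the minimal solutions in $[0,\infty]$ of
\begin{equation}\label{net}
R_v=Q_v+\sum_{j=1}^{N_v}A_{v,j}R_{U_{v,j}},\qquad
R_v^*=Q_v\vee\bigvee_{j=1}^{N_v}A_{v,j}R^*_{U_{v,j}},\qquad v\in[n].
\end{equation}
Let $\cS_n$ be the event that all $R_v$ are finite. Equivalently, the weighted adjacency matrix has spectral radius less than one.

\begin{definition}\label{def}
Suppose that, given $\cS_n$, the empirical distribution of a score converges to a distribution function $F$. Let $M_n$ be the largest of the $n$ scores. The score has \emph{extremal index} $\theta$ if, for every $\tau>0$, there are levels $u_n$ such that
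\[
n(1-F(u_n))\to\tau\qquad\text{and}\qquad P\{M_n\le u_n\mid\cS_n\}\to e^{-\theta\tau}.
\]
\end{definition}

We consider power laws created by products of weights, as in the theorems of Kesten and Goldie \cite{Kesten,Goldie}. When the graph is a line, the extremes of such recursions are classical \cite{Iglehart,dH}. On trees, the tails of the solutions of \eqref{sfpe} were found by Jelenkovi\'c and Olvera-Cravioto \cite{JO12,JO15}, and in the critical case in \cite{BK,Madaule,Maslanka}. On random graphs, convergence of a typical score to a tree solution is proved in \cite{CLO,FLO} under contraction assumptions. Cai, Caputo, Perarnau and Quattropani \cite{CCPQ} study large PageRanks created by large in-degrees, which is a different mechanism. Ma and Maillard \cite{MM} study optimal paths between two given vertices under the analogue of our regular case.

These results do not give the extremes of \eqref{net}. A top score is built along a path whose length diverges with $n$, so it is not determined by a bounded neighbourhood. The linear equation also sums over all walks, including those that go round cycles.

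Section~\ref{results} contains the results. Theorem~\ref{stab} gives the probability of $\cS_n$, Theorem~\ref{main} is the joint limit theorem for the largest scores, and Theorem~\ref{index} gives the extremal index. Section~\ref{appl} treats an example and networks with several communities, and Section~\ref{concl} discusses the scope of the results. All proofs are in Section~\ref{proofs}.

\section{Extremes of Sums and Maxima}\label{results}

Put
\[
\mu(\cdot)=E\sum_{j\le N}\one\{A_j\in\cdot\},\qquad m(q)=E\sum_{j\le N}A_j^q .
\]
The basic assumption is the following.

\medskip\noindent
(A0) $EN<\infty$, $m(\alpha)=1$ for some $\alpha>0$, and $\mu$ is not concentrated on $e^{d\mathbb Z}$ for any $d>0$. There are $s\in(0,\alpha)\cap(0,1]$ and $p>\alpha$ such that
\[
E\rho^{p/s}<\infty,\qquad\text{where }\rho=1+Q^s+\sum_{j\le N}A_j^s.
\]
We combine it with one of two conditions.

\medskip\noindent
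(A1) \emph{Regular case:} $m(s)<1$. By convexity, $m'(\alpha)>0$.

\noindent
(A2) \emph{Critical case:} $\alpha<1$ and $m'(\alpha)=0$.

\medskip
Two trees appear in the limit. In the \emph{backward tree}, every vertex has an independent row, and its $N$ children are joined to it by edges of weights $A_1,\dots,A_N$. In the \emph{forward tree}, the weights of the edges from a vertex to its children form a Poisson process with intensity $\mu$, independently for all vertices. The first tree describes the nodes that influence a given node, and the second the nodes that it influences. In either tree, $\Pi_w$ is the product of the weights between $w$ and the root. Define
\[
\bR=(R,R^*)=\Big(\sum_wQ_w\Pi_w,\ \sup_wQ_w\Pi_w\Big)\quad\text{on the backward tree,}
\]
and $W=\sup_w\Pi_w\ge1$ on the forward tree. Then $R$ and $R^*$ are the minimal solutions of \eqref{sfpe}. The weight of a cycle is the product of its edge weights.

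\begin{theorem}\label{stab}
Assume (A0) and either (A1) or (A2). Up to an event of probability $o(1)$, $\cS_n$ is the event that all cycles of $G_n$ have weight less than one, and
\[
P(\cS_n)\to\exp\Big(-\sum_{k\ge1}\frac1k\,\mu^{\otimes k}\{a_1\cdots a_k\ge1\}\Big)>0.
\]
Given $\cS_n$, the empirical distribution of $(\bR_v)_{v\le n}$ converges weakly in probability to the law of $\bR$.
\end{theorem}

Convergence of measures on $[0,\infty)^2\setminus\{0\}$ will refer to bounded continuous test functions that vanish near the origin. The next proposition defines the ingredients of the limit process. Its one-dimensional tail asymptotics are known under similar assumptions \cite{JO12,JO15,BK,Madaule,Maslanka}. We prove it because we need the joint form and a particular representation of the limits.

\begin{proposition}\label{trees}
Assume (A0) and either (A1) or (A2), and let $x\to\infty$.
\begin{enumerate}
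\item $x^\alpha P\{\bR/x\in\cdot\}$ converges to a measure $\nu$, homogeneous of degree $-\alpha$. The constants $H=\nu\{x_1>1\}$ and $H^*=\nu\{x_2>1\}$ are positive and finite.
\item $x^\alpha P\{W>x\}\to H_W\in(0,\infty)$. Given $W>x$, the points $\Pi_w/W$ of the forward tree converge in law to a point process $D$ on $(0,1]$ whose largest point is $1$.
\end{enumerate}
\end{proposition}

Set
\begin{equation}\label{scale}
\begin{aligned}
a_n&=n^{1/\alpha},&\lambda&=\alpha m'(\alpha)H_W&&\text{under (A1)},\\
a_n&=(n/\log n)^{1/\alpha},\qquad&\lambda&=\tfrac12\alpha^2m''(\alpha)H_W\qquad&&\text{under (A2)}.
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Assume (A0) and either (A1) or (A2). Let $\{\bx_i\}$ be a Poisson process with intensity $\lambda\nu$, and let $D_i$ be i.i.d.\ copies of $D$, independent of it. Given $\cS_n$,
\[
\sum_{v=1}^n\delta_{\bR_v/a_n}\ \xrightarrow{\ d\ }\ \sum_i\sum_{d\in D_i}\delta_{d\,\bx_i}.
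\]
\end{theorem}

Within a limiting cluster, sums and maxima are therefore proportional. Their ratio is set at the upstream end of a long path, and the shape of the cluster is set at the downstream end.

\begin{theorem}\label{index}
Assume (A0) and either (A1) or (A2). For $x>0$,
\[
P\{\max_vR_v\le a_nx\mid\cS_n\}\to e^{-\lambda Hx^{-\alpha}},\qquad
P\{\max_vR^*_v\le a_nx\mid\cS_n\}\to e^{-\lambda H^*x^{-\alpha}}.
\]
Both scores have tail index $\alpha$ and the same extremal index $\theta$.
\begin{enumerate}
\item Under (A1),
\begin{equation}\label{theta}
\theta=\alpha m'(\alpha)H_W=E\Big[\Big(1\vee\bigvee_jB_jW_j\Big)^\alpha-\sum_j(B_jW_j)^\alpha\Big]\in(0,1),
\end{equation}
where $\{B_j\}$ is a Poisson process with intensity $\mu$ and the $W_j$ are i.i.d.\ copies of $W$, independent of it.
\item Under (A2), $\theta=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The extremal index and the law of $D$ depend on the row only through $\mu$. The inputs $Q$ and the dependence within a row affect only $\nu$.
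\end{remark}

\begin{remark}
Under (A1), the key renewal theorem gives $E\#\{w:\Pi_w>x\}\sim x^{-\alpha}/(\alpha m'(\alpha))$ in the forward tree. Thus $1/\theta$ is the limiting mean number of exceedances in that tree, given that there is at least one.
\end{remark}

\begin{remark}
For $R^*_v$ alone, the restrictions $s\le1$ and $\alpha<1$ can be removed if one conditions on all cycles having weight less than one. To see this, apply the theorems to $(Q^r,N,A_1^r,\dots,A_N^r)$ with $r>\alpha$.
\end{remark}

\section{Application to Random Networks}\label{appl}

\begin{example}
Let $Q=1$ and $EN=d>1$. Let the $\log A_j$ be i.i.d.\ normal with mean $-\beta<0$ and variance $\sigma^2$, independent of $N$. Then $m(q)=d\exp(-\beta q+\sigma^2q^2/2)$. Suppose that $\beta^2\ge2\sigma^2\log d$, and put
\[
\alpha=\sigma^{-2}\big(\beta+\sqrt{\beta^2-2\sigma^2\log d}\,\big).
\]
Condition (A0) holds if $N$ has a finite moment of some order greater than $1\vee\alpha$, so power-law in-degrees are allowed.

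If $\beta^2>2\sigma^2\log d$, and either $\alpha\le1$ or $m(1)<1$, the largest score has order $n^{1/\alpha}$. If $\beta^2=2\sigma^2\log d$ and $\beta<\sigma^2$, the network is critical. Extrapolating the tail to the level $1/n$ then overestimates the largest score by a factor of order $(\log n)^{1/\alpha}$.
\end{example}

For independent communities we obtain a counterpart of the weighted-average formula in \cite{M21}. The indices and their weights are now determined by the network.

\begin{corollary}\label{comm}
Let the network be a disjoint union of $d$ independent networks of the above type, of sizes $n_i\sim\beta_in$ with $\beta_i>0$. Suppose that each satisfies (A0) and either (A1) or (A2), with constants $\alpha_i,H_i,H_i^*,\theta_i$. Let $\mathcal I$ be the set of $i$ for which $\alpha_i$ is smallest. The extremal indices of the sums and of the maxima are, respectively,
\[
\frac{\sum_{i\in\mathcal I}\beta_iH_i\theta_i}{\sum_{i\in\mathcal I}\beta_iH_i}
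\qquad\text{and}\qquad
\frac{\sum_{i\in\mathcal I}\beta_iH^*_i\theta_i}{\sum_{i\in\mathcal I}\beta_iH^*_i}.
\]
\end{corollary}

\section{Conclusions and discussion}\label{concl}

In the regular and critical cases, sums and maxima on $G_n$ have the same extremal index, and this follows from assumptions on a single row. In the critical case the largest score is smaller than the tail suggests. The reason is that the logarithm of the weight along an optimal path behaves as a centred random walk which must cross a strip of width of order $\log n$.

The weights here belong to the receiving node, and the out-degrees are asymptotically Poisson. The Google weights, equal to a damping factor divided by the follower's out-degree, are not covered. Neither are tails inherited from $N$ or $Q$, or communities joined by edges.

\section{Proofs}\label{proofs}

We assign each large score to a locally optimal path, and show that inserting such a path into the graph adds one asymptotically independent cluster. The change of measure and the conditioned walks are standard tools for branching random walks \cite{Lyons,AHZ}. Representing a cluster by its maximum is the anchoring idea of \cite{BP}. The moment estimate in Lemma~\ref{cover} adapts those of implicit renewal theory \cite{Goldie,JO12}.

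\subsection{Notation and planted paths}

Write $a=a_n$. Positive constants $C,c$ do not depend on $n$ or on the level $t$ used below. The assumptions remain true if $p$ is decreased towards $\alpha$, or if $s$ is increased within $(0,\alpha)\cap(0,1]$. We may therefore suppose that
\[
p\le1\ \text{ if }\alpha<1,\qquad p\le2s\ \text{ if }\alpha=1,\qquad s=1,\ p<\alpha+1\ \text{ if }\alpha>1.
\]
To break ties, all vertices carry i.i.d.\ uniform labels in $[0,1]$.

A \emph{path} is directed, is specified by its edges, and has distinct vertices. Its weight $\Pi_\pi$ is the product of its edge weights, and $Q_\pi$ is the input of its first vertex. A single vertex is a path of weight one. Writing $\pi\to v$ if $\pi$ ends at $v$, put
\[
\tilde\bR_v=(\tilde R_v,\tilde R_v^*)=\Big(\sum_{\pi\to v}Q_\pi\Pi_\pi,\ \max_{\pi\to v}Q_\pi\Pi_\pi\Big).
\]

\paragraph{Planting.}
Let $\omega_0$ be an ordinary row. Independently, let $\omega_1,\omega_2,\dots$ be i.i.d.\ rows with a marked index $J$, distributed according to
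\[
E\phi(\omega_1)=E\sum_{j\le N}A_j^\alpha\,\phi(Q,N,A_1,\dots,A_N,j).
\]
Let $X_i$ be the logarithm of the marked weight of $\omega_i$, let $S_k=X_1+\dots+X_k$, and let $\rho_i$ be the value of $\rho$ for $\omega_i$. The step $X=X_1$ is non-arithmetic and has exponential moments on both sides. Also $EX=m'(\alpha)$ and $EX^2=m''(\alpha)$.

Take an independent copy $G$ of $G_n$ and independently choose distinct uniform vertices $v_0,\dots,v_k$. Replace the row of $v_i$ by $\omega_i$. For $i\ge1$, make $v_{i-1}$ the marked follower of $v_i$. Choose the unmarked followers $U_{ij}$ afresh, and denote their weights by $A_{ij}$. This gives a graph $G^+$ containing a path $\gamma$ with vertex set $\Gamma=\{v_0,\dots,v_k\}$. Summing over the vertices and edge indices of a path gives, for nonnegative $\Phi$,
\begin{equation}\label{palm}
E\sum_{|\pi|=k}\Phi(\pi,G_n)=\frac{n(n-1)\cdots(n-k)}{n^k}\,E\big[e^{-\alpha S_k}\Phi(\gamma,G^+)\big].
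\end{equation}
In particular, consider the sum of a nonnegative function $\phi$ of the logarithmic edge weights over the $k$-edge paths that end, or start, at a given vertex. Its mean is at most $E[e^{-\alpha S_k}\phi(X_1,\dots,X_k)]$. Equality holds at the root of either tree. In these formulas $Q_\pi$ is independent of the edge weights.

\paragraph{Local convergence.}
Fix a depth and a finite number of uniform vertices, and explore from each either backwards or forwards. With probability tending to one the explored neighbourhoods are disjoint. They converge jointly in total variation to independent backward and forward trees, cut at that depth. Backwards, this is sampling with replacement. Forwards, it is the Poisson approximation for independent rare events: since $EN<\infty$, a row chooses a given vertex with probability $O(1/n)$, and makes two choices in a given finite set with probability $o(1/n)$.

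We use two consequences.
\begin{itemize}
\item[(L1)] These neighbourhoods are asymptotically independent of any uniformly bounded function of the graph. Indeed, convergence for two independent samples shows that the conditional mean of a bounded test function, given the graph, has variance tending to zero, uniformly over test functions with a given bound.
\item[(L2)] With probability tending to one, they avoid any set of $o_P(n)$ vertices determined by the graph. Indeed, in- and out-degrees are uniformly integrable, so such a set has $o_P(n)$ neighbours.
\end{itemize}

\subsection{Auxiliary lemmas}

Put $\kappa(t)=m'(\alpha)$ under (A1) and $\kappa(t)=m''(\alpha)/(2t)$ under (A2). By \eqref{scale}, $na^{-\alpha}\kappa(\log a)$ converges to a positive constant $\lambda_0$, and
\begin{equation}\label{lambda0}
\lambda=\alpha H_W\lambda_0.
\end{equation}
Let $\sigma_t=\inf\{k:S_k>t\}$ and $\tau_x=\inf\{k:S_k<-x\}$. In sums over $k$, conditions on $S_j$ are imposed for all $0\le j\le k$.

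\begin{lemma}\label{walk}
There is a function $h$ on $[0,\infty)$ with $0<h(x)\le C(1+x)$ and $h(x)=E[h(x+X);x+X\ge0]$ for which the following hold. For $x,y\ge0$ and $t\ge1$,
\begin{gather}
\sum_kP\{x+S_j\ge0,\ x+S_k\in[y,y+1]\}\le C(1+x\wedge y),\quad\text{and likewise for }-S,\label{half}\\
P\{\sigma_t<\tau_x\}\le C(1+x)\kappa(t),\label{ruin}\\
\sum_kP\{0\le x+S_j\le t,\ t-x-S_k\in[y,y+1]\}\le C(1+x)(1+y)\kappa(t).\label{strip}
\end{gather}
For Riemann integrable $\phi$ with compact support, as $t\to\infty$,
\begin{gather}
\sum_kE[\phi(S_k-t);\ x+S_j\ge0]\to h(x)\int\phi,\label{one}\\
\frac1{\kappa(t)}\sum_kE[\phi(S_k-t);\ x+S_j\ge0,\ y+S_k-S_j\ge0]\to h(x)h(y)\int\phi.\label{two}
\end{gather}
\end{lemma}

\begin{proof}
We use classical facts on ladder heights \cite[Chapters XI, XII and XVIII]{Feller}. Let $V^+$ and $V^-$ be the renewal measures of the weak ascending ladder heights and of the absolute values of the strict descending ones. Let $\ell^+$ be the mean ascending height. Splitting the walk at its first minimum gives
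\[
\sum_kP\{x+S_j\ge0,\ S_k\in B\}=\int_{[0,x]}V^+(B+w)\,V^-(dw).
\]
The renewal theorem yields \eqref{one} with $h(x)=V^-[0,x]/\ell^+$.

Under (A1), $\ell^+=m'(\alpha)/P\{\tau_0=\infty\}$. Under (A2), the product of the two mean ladder heights is $m''(\alpha)/2$. Hence, using Wald's identity in the second case,
\[
h(x)=\frac{P\{\tau_x=\infty\}}{m'(\alpha)}\ \text{ under (A1)},\qquad
h(x)=\frac{2E[-S_{\tau_x}]}{m''(\alpha)}\ \text{ under (A2)}.
\]
Conditioning on the first step gives the stated equation for $h$.

Under (A1), \eqref{ruin} is trivial, and \eqref{half} and \eqref{strip} hold because the mean number of visits to a unit interval is bounded. Under (A2), \eqref{half} follows from the splitting formula. Optional stopping gives
\begin{equation}\label{stop}
E[S_{\sigma_t};\sigma_t<\tau_x]=E[-S_{\tau_x};\tau_x<\sigma_t],
\end{equation}
which implies \eqref{ruin}. If $x\ge t/3$ or $y+1\ge t/3$, then \eqref{strip} follows from \eqref{half} for $-S$ or for $S$, respectively. Otherwise the walk must first exceed $t/3$ before $\tau_x$. Apply \eqref{ruin}, and then \eqref{half} for $-S$.

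To prove \eqref{two}, take $b$ with $\operatorname{supp}\phi\subset(-b,b)$. Put $T=t-b$ and $\zeta=S_{\sigma_T}-T$. Decomposing at the step before $\sigma_T$ and using \eqref{strip}, we get
\[
P\{\sigma_T<\tau_x,\ \zeta>z\}\le C_x\kappa(T)\sum_{l\ge0}(1+l)P\{X>l+z\}\le C_x\kappa(T)e^{-cz}.
\]
Thus $P\{\sigma_T<\tau_x\}\sim\kappa(t)h(x)$, directly under (A1) and by \eqref{stop} under (A2). Moreover, $\zeta$ is conditionally tight, with a bound that does not depend on $b$.

Only $k\ge\sigma_T$ contribute to \eqref{two}, and the constraint involving $y$ is automatic for $j<\sigma_T$. Restart the walk at $\sigma_T$. Dropping the constraint involving $x$ from then on changes the remaining sum by at most
\[
\|\phi\|_\infty\sum_kP\{S_k\le2b,\ y+S_k-S_j\ge0,\ \min_{i\le k}S_i<-T\}.
\]
This tends to zero, because without the last condition the sum is finite by time reversal and \eqref{half}. After time reversal, the remaining sum is the left side of \eqref{one} with $(x,t)$ replaced by $(y,b-\zeta)$. It is bounded by \eqref{half}. Let $t\to\infty$ and then $b\to\infty$.
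\end{proof}

Let $P^\uparrow$ be the law under which $(\omega_0,\dots,\omega_K)$ has density $\one\{\tau_0>K\}h(S_K)/h(0)$ for every $K$. For fixed $b>0$, define measures on the length $k$ and the remaining random variables by
\begin{align*}
\B_t&=\kappa(t)^{-1}\sum_kP\{\,\cdot\,;\ 0\le S_j\le S_k,\ |S_k-t|\le b\},\\
\B'_t&=\sum_kP\{\,\cdot\,;\ S_j\ge0,\ |S_k-t|\le b\}.
\end{align*}
Their total masses are bounded, by Lemma~\ref{walk}. Constants may now depend on $b$. The measure $\B_t$ is invariant under reversal of the steps. We call a path a \emph{bridge} if its logarithmic partial weights satisfy $0\le S_j\le S_k$.

\begin{lemma}\label{bridge}
Let $t\to\infty$.
\begin{enumerate}
\item For fixed $K$, the image of $\B_t$ under
\[
\big((\omega_0,\dots,\omega_K),\ (X_k,\dots,X_{k-K+1}),\ S_k-t\big)
\]
converges to the corresponding marginal of $h(0)^2P^\uparrow\otimes P^\uparrow\otimes\mathrm{Leb}_{[-b,b]}$. Test functions may be bounded, measurable, and Riemann integrable in the last variable. For $\B'_t$, with the middle component omitted, the limit is $h(0)P^\uparrow\otimes\mathrm{Leb}_{[-b,b]}$.
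\item Let $Y_i\ge0$ satisfy $E[Y_i^s\mid k,\omega_0,\omega_1,\dots]\le C\rho_i$. Under $\B_t$ and $\B'_t$, the sum $\sum_{i\le k}Y_ie^{-S_i}$ is tight, and its part with $i>K$ tends to zero in measure as $K\to\infty$, uniformly in $t$. Under $P^\uparrow$ the infinite series converges almost surely.
\item $\B_t\{k>t^3\text{ or }\max_{i\le k}\rho_i>e^{\sqrt t}\}\to0$.
\item Let $\Delta=\max_{i\le j\le k}(S_i-S_j)$. Under (A2), $\limsup\B_t\{\Delta>(1-\eta)t\}\le C\eta$ for $0<\eta<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, condition on the first and last $K$ steps, with sums $x$ and $y$, and apply \eqref{two} to the steps between them. By \eqref{strip}, the conditional expression is bounded by $C(1+x)(1+y)$, so dominated convergence applies. Lengths $k<2K$ are negligible because $X$ has exponential moments. For $\B'_t$, use \eqref{one} and \eqref{half}.

The Markov property, \eqref{half} and \eqref{strip} give
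\begin{equation}\label{markov}
\B_t[\Phi;k\ge i]+\B'_t[\Phi;k\ge i]+E^\uparrow\Phi\le CE[(1+S_i)\Phi;\tau_0>i]
\end{equation}
for nonnegative $\Phi=\Phi(\omega_0,\dots,\omega_i)$. For small $c\in(0,s)$,
\[
E\big[(1+|X_1|)e^{-cX_1}\rho_1^{c/s}\big]\le CE\Big[\rho^{c/s}\sum_j(A_j^{\alpha-2c}+A_j^\alpha)\Big]\le CE\rho^{(\alpha+c)/s}<\infty.
\]
For $i\ge1$, the integral of $(Y_ie^{-S_i})^c$ under each of the three measures is therefore at most $CE[(1+S_{i-1})e^{-cS_{i-1}};\tau_0>i-1]$. This is summable by \eqref{half}. Part 2 follows from the subadditivity of $x^c$.

By the central limit theorem and the Markov property, the probability of staying in $[0,t+b]$ for $k$ steps is at most $Ce^{-ck/t^2}$. Together with $E\rho_1^{c/s}<\infty$ and a union bound, this proves part 3.

If $\Delta>(1-\eta)t$, the bridge exceeds $(1-\eta)t$ and later falls below $\eta t+b$. Apply \eqref{markov} at the first such fall and sum over its time. The result is at most $C(1+\eta t+b)P\{\sigma_{(1-\eta)t}<\tau_0\}$, and \eqref{ruin} gives part 4.
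\end{proof}

Define the incoming and outgoing masses
\[
I_r(v)=\Big(\sum_{\pi\to v}\big((1+Q_\pi)\Pi_\pi\big)^r\Big)^{1/r},\qquad I(v)=I_1(v),\qquad O(v)=\sum_{\pi\text{ from }v}\Pi_\pi.
\]
Call $r$ \emph{admissible} if $r=s$ under (A1), or if $r\in(\alpha,p]$ under (A2). Then $s\le r\le1$ and $I\le I_r$.

\begin{lemma}\label{mass}
For admissible $r$, the moments $EI_r(v)^s$ and $EO(v)^s$ are bounded in $n$. The contributions to $I(v)$ and $O(v)$ of paths with more than $K$ edges tend to zero in probability as $K\to\infty$, uniformly in $n$. The probability that some path into $v$ has weight above $x$ is at most $x^{-\alpha}$, and likewise for paths from $v$. The corresponding statements hold for the two trees.
\end{lemma}

\begin{proof}
Read paths away from $v$. The mean number of paths whose weight exceeds $x\ge1$ for the first time at their last step is at most $\sum_kE[e^{-\alpha S_k};\sigma_{\log x}=k]\le x^{-\alpha}$.

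Under (A1), the $k$-edge paths contribute at most $Cm(s)^k$ to $EI_s(v)^s$. Under (A2), restrict to the event that no path into $v$ has weight above $x$. The mean of $I_r(v)^r$ on this event is at most
\begin{equation}\label{trunc}
C\sum_kE[e^{(r-\alpha)S_k};\ S_j\le\log x]\le Cx^{r-\alpha},
\end{equation}
by \eqref{half} for $-S$. Hence $P\{I_r(v)>x\}\le Cx^{-\alpha}$, which bounds the moment of order $s<\alpha$. In both cases long paths correspond to the tail of a convergent series. The proofs for $O(v)$ and for the trees are the same.
\end{proof}

The next lemma shows that a large sum requires a single large product.

\begin{lemma}\label{cover}
For $K\ge1$ and large $n$, $P\{\max_\pi\Pi_\pi>Ka\}\le CK^{-\alpha}$. For every $\varepsilon>0$, the number of paths of weight at least $\varepsilon a$ is tight. For every $\delta>0$,
\begin{equation}\label{covgraph}
\lim_{\varepsilon\downarrow0}\limsup_nP\{\exists v:\ \tilde R_v>\delta a,\ \max_{\pi\to v}\Pi_\pi<\varepsilon a\}=0.
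\end{equation}
On the backward tree,
\begin{equation}\label{covtree}
x^\alpha P\{R>\delta x,\ \max_w\Pi_w<\varepsilon x\}\le C_\delta\,\varepsilon^{p-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Counting paths.} A heaviest path is a bridge, since otherwise a subpath would be heavier. By \eqref{palm} and \eqref{strip}, the mean number of bridges with logarithmic weight in $[T-1,T]$ is at most $Cne^{-\alpha T}\kappa(T)$. Summation proves the first assertion.

Now let $T=\log(Ka)$. If no subpath has weight above $Ka$ and $T-S_k\in[y,y+1]$, then all $S_j$ lie in $[-y-1,T]$. By \eqref{strip}, for $0<\varepsilon\le K$,
\begin{equation}\label{small}
E\Big[\sum_{\Pi_\pi\le\varepsilon a}(\Pi_\pi/a)^p;\ \max_\pi\Pi_\pi\le Ka\Big]
\le C_K\sum_{y\ge\lfloor\log(K/\varepsilon)\rfloor}(1+y)^2e^{-(p-\alpha)y}.
\end{equation}
The choice $\varepsilon=K$ proves the second assertion.

\textbf{A moment inequality.} Let $Y,Y_1,Y_2,\dots$ be i.i.d., nonnegative and independent of the row. Put
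\[
V_j=A_jY_j,\qquad V=Q+\sum_jV_j,\qquad \xi_q=\Big(V^q-\sum_jV_j^q\Big)^+.
\]
For $q\le1$ we have $\xi_q\le Q^q$. For $1<q\le p$ we claim that
\begin{equation}\label{xi}
E\xi_q\le C(1\vee EY^{q'})^{q/q'},\qquad q'=\begin{cases}s,&q\le2s,\\q-1,&q>2.\end{cases}
\end{equation}
Our choice of $s$ and $p$ leaves only these two cases.

If $q\le2s$, put $\Theta=V^2-\sum_jV_j^2=Q^2+2Q\sum_jV_j+\sum_{i\ne j}V_iV_j$. Subadditivity gives $\xi_q\le\Theta^{q/2}$ and $E[\Theta^s\mid\text{row}]\le C\rho^2(1\vee EY^s)^2$. Jensen's inequality proves \eqref{xi}.

If $q>2$, then $s=1$ and
\[
\xi_q\le QV^{q-1}+C\sum_j\big(V_j(V-V_j)^{q-1}+V_j^{q-1}(V-V_j)\big).
\]
Given the row, $V_j$ and $V-V_j$ are independent. Minkowski's inequality bounds the conditional mean by $C\rho^q(1\vee EY^{q-1})^{q/(q-1)}$, which again proves \eqref{xi}.

\textbf{Iteration along paths.} Let $\pi$ start at $w$. Form $\xi_q(\pi)$ from the row of $w$, taking $Y_j$ to be the value of $\tilde R$ at $U_{w,j}$ in the graph with the vertices of $\pi$ deleted. The value at a deleted vertex is zero. Iterating $V^q\le\xi_q+\sum_jV_j^q$ gives
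\begin{equation}\label{tele}
\tilde R_v^q\le\sum_{\pi\to v}\Pi_\pi^q\,\xi_q(\pi).
\end{equation}
Condition on the rows and followers of all vertices other than $w$. This determines the presence and the weights of $\pi$, and the graph after deletion. The $Y_j$ are then i.i.d.\ and independent of the row of $w$. Their conditional moment of order $q'$ is at most $\mathcal M_{q'}$, where $\mathcal M_q=n^{-1}\sum_v\tilde R_v^q$. By \eqref{xi}, for any nonnegative function $\phi$ of the edge weights of a path,
\begin{equation}\label{decouple}
E\Big[\sum_\pi\phi(\pi)\xi_q(\pi);\ \mathcal M_{q'}\le K\Big]\le C_KE\sum_\pi\phi(\pi).
\end{equation}
For $q\le1$ this holds without the restriction on $\mathcal M_{q'}$.

By Lemma~\ref{mass}, $\mathcal M_s$ is tight. If $1<q<\alpha$, then $m(q)<1$, so \eqref{tele} and \eqref{decouple} give $E[\mathcal M_q;\mathcal M_{q'}\le K]\le C_K/(1-m(q))$. By induction, all these $\mathcal M_q$ are tight. In particular, $\mathcal M_{p'}$ is tight when $p>1$.

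Restrict to the event that $\max_\pi\Pi_\pi\le Ka$ and, if $p>1$, that $\mathcal M_{p'}\le K$. Let $\phi(\pi)=(\Pi_\pi/a)^p$ when $\Pi_\pi<\varepsilon a$ and no subpath has weight above $Ka$, and let $\phi(\pi)=0$ otherwise. By \eqref{tele}, the event in \eqref{covgraph} implies $\sum_\pi\phi(\pi)\xi_p(\pi)>\delta^p$. The computation behind \eqref{small} bounds $E\sum_\pi\phi(\pi)$ by the right side of \eqref{small}. Apply \eqref{decouple} and Markov's inequality, and let $\varepsilon\to0$ and then $K\to\infty$.

On the backward tree cut at a finite depth, the same induction uses ordinary moments and bounds $E\xi_p$ uniformly in the depth. Now \eqref{tele}, the bound \eqref{trunc} with $p$ and $\varepsilon x$ in place of $r$ and $x$, and Markov's inequality give \eqref{covtree}. The depth restriction is removed by monotone convergence.
\end{proof}

For a planted path, with $I$ and $O$ computed in $G$ and $Q_i$ the input of $\omega_i$, put
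\begin{equation}\label{YO}
Y_i=1+Q_i+\sum_{j\text{ unmarked}}A_{ij}I(U_{ij}),\qquad O_i=O(v_i).
\end{equation}
By Lemma~\ref{mass}, their conditional moments of order $s$, given the planted rows, are at most $C\rho_i$ and $C$, respectively.

\subsection{Proof of Theorem \ref{stab}}

\paragraph{Weights of cycles.}
Cycles have distinct vertices, and $\Pi_{\mathcal C}$ denotes the weight of a cycle $\mathcal C$. As in \eqref{palm},
\[
E\sum_{|\mathcal C|=k}\phi(\Pi_{\mathcal C})=\frac{n(n-1)\cdots(n-k+1)}{kn^k}\,E[e^{-\alpha S_k}\phi(e^{S_k})].
\]
Take $\phi(x)=1\wedge x$. Under (A1) the right side is at most $m(s)^k/k$. Under (A2) it is at most $Ck^{-3/2}$, since $0<\alpha<1$ and $\sup_xP\{S_k\in[x,x+1]\}\le Ck^{-1/2}$ \cite{Petrov}. Both bounds are summable. Hence the total weight $T_L$ of the cycles with more than $L$ edges tends to zero in probability as $L\to\infty$, uniformly in $n$. Also, the series in the theorem converges.

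Call a cycle \emph{short} if it has at most $L$ edges. Discard the short cycles through a vertex of in-degree above $K$. Their mean number tends to zero as $K\to\infty$, because $EN<\infty$. Among the remaining ones, an intersecting family has more edges than vertices, so the mean number of such families of any fixed size is $O(1/n)$. Thus short cycles are disjoint with probability tending to one. By factorial moments, the number of them with weight at least one is asymptotically Poisson, with mean $\sum_{k\le L}k^{-1}\mu^{\otimes k}\{a_1\cdots a_k\ge1\}$.

It follows that the event $\mathcal E_n$ that all cycles have weight less than one has the stated limiting probability. Clearly $\cS_n\subset\mathcal E_n$.

\paragraph{From walks to paths.}
On $\mathcal E_n$, the total weight $T_0$ of all cycles is tight. The mean number of cycles with weight in $(1-\delta,1)$ tends to zero with $\delta$, uniformly in $n$. So $\prod_{\mathcal C}(1-\Pi_{\mathcal C})^{-1}$ is also tight on $\mathcal E_n$.

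Let $\mathbf A$ be the weighted adjacency matrix, and let $d(U)$ be the principal minor of $\mathrm{Id}-\mathbf A$ indexed by $U\subset[n]$. It is the sum of $\prod(-\Pi_{\mathcal C})$ over all families of disjoint cycles in $U$. When the short cycles are disjoint,
\[
\Big|d(U)-\prod_{\text{short }\mathcal C\subset U}(1-\Pi_{\mathcal C})\Big|\le T_Le^{T_0}\qquad\text{for all }U.
\]
Fix $\eta\in(0,1/3)$ and take $L$ large. On $\mathcal E_n$, outside an event of probability $\eta+o(1)$, the ratio of $d(U)$ to this product lies in $[1-\eta,1+\eta]$ for every $U$. If $\mathbf A\ge0$ and all principal minors of $\mathrm{Id}-\mathbf A$ are positive, then $\mathbf A$ has spectral radius less than one \cite[Chapter 6]{BePl}. Therefore $P(\mathcal E_n\setminus\cS_n)\to0$.

On $\cS_n$, erasing cycles increases the weight of a walk, so $R_v^*=\tilde R_v^*$. Cramer's rule gives
\[
R_v=\sum_{\pi\to v}Q_\pi\Pi_\pi\,\frac{d([n]\setminus\pi)}{d([n])}.
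\]
Outside the exceptional event, the ratio is at most $1+3\eta$ if $\pi$ avoids the short cycles. For all other paths it is bounded by one tight random variable.

The sum of $Q_\pi\Pi_\pi$ over the paths meeting a short cycle is tight as well. To see this, plant a cycle of length at most $L$ as in \eqref{palm}. The resulting measure on its rows is finite, because $EN<\infty$. Cut a path at its visits to the cycle. This gives at most $L+1$ pieces. Each is a cycle edge, a piece counted in some $Y_i$, or a final piece counted in some $O_i$. These quantities are tight by Lemma~\ref{mass}.

Consequently, on $\cS_n$ and outside an event of probability $\eta+o(1)$,
\begin{equation}\label{loops}
\tilde R_v\le R_v\le(1+3\eta)\tilde R_v+e_v\quad\text{for all }v,\qquad e_v\ge0,\quad\sum_ve_v=O_P(1).
\end{equation}
Local convergence at two uniform vertices and Lemma~\ref{mass} show that the empirical distribution of $\tilde\bR_v$ converges in probability to the law of $\bR$. By \eqref{loops}, the same holds for $\bR_v$ given $\cS_n$. \qed

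\subsection{Proof of Proposition \ref{trees}}

\paragraph{The two ends of a long path.}
Under $P^\uparrow$, form a chain $v_0\to v_1\to\cdots$ with rows $\omega_i$, and attach independent backward trees to the unmarked edges. If $v_i$ is the first chain vertex reached from $w$, let $g_w$ be $e^{-S_i}$ times the weight of the path from $w$ to $v_i$. Put
\[
\bZ=(Z,Z^*)=\Big(\sum_wQ_wg_w,\ \max_wQ_wg_w\Big).
\]
Let $\cA^-$ be the event that $v_0$ maximizes $g_w$, with ties broken by labels.

For the other end, take an independent walk with law $P^\uparrow$ and independent forward trees indexed by $i\ge0$. For $u$ in the $i$th tree, put $d_u=e^{-S_i}\Pi_u$. Let $\cA^+$ be the event that the root of tree $0$ maximizes $d_u$, again with ties broken by labels. By Lemmas~\ref{bridge}(2) and~\ref{mass}, the sums $\sum_w(1+Q_w)g_w$ and $\sum_ud_u$ are finite almost surely.

\paragraph{Convergence.}
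Let $f\ge0$ be bounded, Lipschitz and zero near the origin, and put $t=\log x$. Decompose $Ef(\bR/x)$ according to the vertex $w$ that maximizes $\Pi_w$. Read from $w$, its path to the root has $S_j\ge0$. The contribution of $|\log\Pi_w-t|\le b$ is therefore
\[
x^{-\alpha}\,\B'_t\big[y^{-\alpha}f(y\bZ_k);\ \cA^-_k\big],\qquad y=e^{S_k-t},
\]
where the subscript $k$ means that the chain is cut at $v_k$. By Lemma~\ref{bridge}(2), we may replace this subscript by a large fixed $K$ at a small cost. Apply Lemma~\ref{bridge}(1) and let $K\to\infty$. Then let $b\to\infty$, using \eqref{covtree} for small $\Pi_w$ and Lemma~\ref{mass} for large $\Pi_w$. We obtain
\begin{equation}\label{nu}
x^\alpha Ef(\bR/x)\to\int f\,d\nu:=h(0)\int_0^\infty E^\uparrow[f(y\bZ);\cA^-]\,y^{-\alpha-1}dy.
\end{equation}
The same two bounds show that the limit is finite.

In the forward tree, read the optimal path backwards from its endpoint. By the Mecke formula for Poisson processes, its vertices carry independent forward trees. The same argument gives the convergences in part 2, with
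\begin{equation}\label{HW}
\alpha H_W=h(0)P^\uparrow(\cA^+),\qquad D\text{ distributed as }\{d_u\}\text{ under }P^\uparrow(\,\cdot\mid\cA^+).
\end{equation}

\paragraph{Positivity.}
In either tree, let $n_x$ be the number of $w$ with $\Pi_w\ge x/e$. Give each such vertex mass $1/n_x$. With $b=1$, this yields
\[
P\{n_x\ge1\}\ge e^{-\alpha}x^{-\alpha}\B'_t[1/n_x].
\]
Under $\B'_t$, the number $n_x$ is tight by Lemma~\ref{bridge}(2), and the total mass tends to $2h(0)$. So $\liminf x^\alpha P\{\max_w\Pi_w>x\}>0$. For the forward tree this gives $H_W>0$. For the backward tree, \eqref{nu} with $Q\equiv1$ gives $P^\uparrow(\cA^-)>0$. The event $\cA^-$ does not involve the inputs, and $Z\ge Z^*>0$. Hence $H\ge H^*>0$. \qed

\subsection{Proof of Theorem \ref{main}}

Put $t=\log a$ and fix $b$. We first study $G^+$ under $\B_t$. By Lemma~\ref{bridge}(3), we may assume that $k\le t^3$ and $\max_i\rho_i\le e^{\sqrt t}$. Markov's inequality then shows that all $Y_i$, $O_i$ and $I(v_i)$ are at most $a^{o(1)}$, outside a set of measure $o(1)$.

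\paragraph{Paths that meet the planted bridge.}
Call a path of $G^+$ \emph{$K$-main} if it has the following form. It first meets $\Gamma$ after at most $K$ edges, at some $v_i$ with $i\le K$. It follows $\gamma$ to some $v_j$ with $j\ge k-K$. It then has at most $K$ further edges and does not meet $\Gamma$ again. We claim that
\begin{equation}\label{nonmain}
\frac1a\sum_{\pi\text{ meets }\Gamma,\ \pi\text{ not $K$-main}}(1+Q_\pi)\Pi_\pi\to0
\end{equation}
in $\B_t$-measure, as $n\to\infty$ and then $K\to\infty$.

A \emph{return} is a nonempty walk from $\Gamma$ to $\Gamma$, other than an edge of $\gamma$, whose inner vertices are distinct and lie outside $\Gamma$. It consists of a path of $G$ from $\Gamma$ to some $U_{ij}$, followed by an unmarked edge. Let $\Xi$ be the total weight of the returns. Given $k$, the set $\Gamma$ is uniform and independent of $G$, the planted rows and the $U_{ij}$. For admissible $r$, averaging over $\Gamma$ therefore bounds the conditional mean of $\Xi^r$ by
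\[
\frac{k+1}n\sum_{i,j}\big(A_{ij}I_r(U_{ij})\big)^r\le\frac{k+1}n\Big(\sum_{i,j}A_{ij}^sI_r(U_{ij})^s\Big)^{r/s}.
\]
By Lemma~\ref{mass} and $n\ge a^\alpha$, we get $\Xi\le a^{-\alpha/r+o(1)}$ outside a set of measure $o(1)$.

Under (A1), $\Delta\le t+b$ and $\alpha/r>1$. Under (A2), we discard a set of measure $C\eta+o(1)$ to obtain $\Delta\le(1-\eta)t$, and choose $r$ with $\alpha/r>1-\eta$. In both cases, outside a set of arbitrarily small measure, $e^\Delta\Xi\le a^{-c}$ for some $c>0$.

A path with $l\ge1$ returns uses $l+1$ vertex-disjoint segments of $\gamma$, which may be single vertices. The unused initial and final parts of $\gamma$ have weight at least one, because $\gamma$ is a bridge. Each of the $l$ gaps between the segments has weight at least $e^{-\Delta}$. So the product of the segment weights is at most $e^{S_k+l\Delta}$. The paths with returns thus contribute at most
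\[
e^{S_k}\max_iY_i\,\max_jO_j\sum_{l\ge1}(k+1)^{2l+2}(e^\Delta\Xi)^l=o(a).
\]

The paths without returns that enter $\Gamma$ at $v_i$ and leave it at $v_j$ contribute at most
\[
e^{S_k}\cdot Y_ie^{-S_i}\cdot O_je^{-(S_k-S_j)}.
\]
By Lemma~\ref{bridge}(2) and time reversal, the terms with $i>K_0$ or $j<k-K_0$ are negligible on the scale $a$ as $K_0\to\infty$. For the remaining finitely many pairs, Lemma~\ref{mass} removes entry and exit paths with more than $K$ edges as $K\to\infty$. This proves \eqref{nonmain}.

Let $\bZ^K$, $\{d_u\}^K$ and $\cA^{\pm,K}$ be defined as in the preceding proof, using chain indices at most $K$ and attached paths with at most $K$ edges. We build them from the two ends of $\gamma$ and the corresponding neighbourhoods in $G$. Outside a set of measure $o(1)$, these neighbourhoods are disjoint trees and contain no further vertices of $\Gamma$. With $y=e^{S_k-t}$, the $K$-main path from $w$ to $u$ then has weight $ayg_wd_u$.

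\paragraph{Anchors.}
Let $f\ge0$ be bounded, Lipschitz and zero on $[0,\delta]^2$. Put
\[
F=\sum_vf(\tilde\bR_v/a).
\]
Fix $L\ge0$. Let $\chi_L$ be the indicator that no cycle with at most $L$ edges has weight at least one.

Call a path \emph{heavy} if its weight is at least $e^{-b}a$. Join two heavy paths if they share a vertex, and consider the resulting connected classes. The \emph{anchor} of a class is its heaviest path. Ties are broken by the label of the first vertex, then by the label of the last vertex, and then arbitrarily. An anchor is a bridge.

For an anchor $\pi$, let $F_\pi$ be the sum of $f(\tilde\bR_v/a)$ over the vertices $v$ at which some path of its class ends. For other paths put $F_\pi=0$. Different classes have disjoint vertex sets, so
\[
F':=\sum_{\Pi_\pi\le e^ba}F_\pi\le F.
\]
By Lemma~\ref{cover}, $F$ is tight and
\begin{equation}\label{FF}
\lim_{b\to\infty}\limsup_nP\{F'\ne F\}=0.
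\end{equation}

\paragraph{The effect of planting.}
The set of $v$ with $I(v)O(v)>\sqrt a$ in $G$ has size $o_P(n)$, by Lemma~\ref{mass}. For large $n$ it contains all vertices of heavy paths of $G$ and all $v$ with $\tilde R_v>\sqrt a$. By (L2), the neighbourhoods that define the $K$-main paths avoid it.

Together with \eqref{nonmain}, this shows that, outside a set of small measure, the class of $\gamma$ in $G^+$ consists exactly of the heavy $K$-main paths. Their weights have the product form $ayg_wd_u$. Hence $\gamma$ is the anchor exactly on $\cA^{-,K}\cap\cA^{+,K}$.

The paths avoiding $\Gamma$ are the same in $G$ and $G^+$. The sum of $Q_\pi\Pi_\pi$ over the paths of $G$ that meet $\Gamma$ is at most $\sum_iI(v_i)O(v_i)=o(a)$. Since $f$ is Lipschitz, we conclude that
\begin{equation}\label{add}
\begin{aligned}
F(G^+)&=F(G)+\sum_{d\in\{d_u\}^K}f(yd\bZ^K)+o(1),\\
F_\gamma(G^+)&=\one_{\cA^{-,K}\cap\cA^{+,K}}\sum_{d\in\{d_u\}^K,\ yd\ge e^{-b}}f(yd\bZ^K)+o(1).
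\end{aligned}
\end{equation}
The errors tend to zero in measure as $n\to\infty$ and then $K\to\infty$.

Also, $\chi_L(G^+)=\chi_L(G)$ outside a set of measure $o(1)$. Indeed, the short cycles of $G$ contain $O_P(1)$ vertices and so avoid $\Gamma$. A short cycle of $G^+$ that meets $\Gamma$ contains a return, so its weight is at most $\Xi\max_i\rho_i^{L/s}<1$.

\paragraph{The Laplace functional.}
For $z>0$, put $\psi_n(z)=E[\chi_Le^{-zF}]$. By \eqref{FF} and the bound $Fe^{-zF}\le1/z$, the difference between $-\psi_n'(z)$ and $E[\chi_LF'e^{-zF}]$ tends to zero as $n\to\infty$ and then $b\to\infty$. By \eqref{palm} and Lemma~\ref{bridge}(3),
\[
E[\chi_LF'e^{-zF}]=\lambda_0\,\B_t\big[y^{-\alpha}(\chi_LF_\gamma e^{-zF})(G^+);\ k\le t^3\big]+o(1).
\]
The integrand is bounded by $e^{\alpha b}/z$, so we may substitute \eqref{add}. By (L1), the factor $\chi_L(G)e^{-zF(G)}$ separates asymptotically, and the neighbourhoods may be replaced by independent trees. After averaging over these trees, the other factor is bounded and has at most countably many discontinuities in $y$. Lemma~\ref{bridge}(1) therefore applies. Letting $K\to\infty$ and then $b\to\infty$ gives
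\begin{equation}\label{ode}
\psi_n'(z)+\Lambda'(z)\psi_n(z)\to0,
\end{equation}
where
\[
\Lambda(z)=\lambda_0h(0)^2\int_0^\infty E^\uparrow\Big[1-\exp\Big(-z\sum_uf(yd_u\bZ)\Big);\ \cA^-\cap\cA^+\Big]y^{-\alpha-1}dy.
\]
The two ends are independent. By \eqref{lambda0}, \eqref{nu} and \eqref{HW},
\[
\Lambda(z)=\lambda\int E\Big[1-\exp\Big(-z\sum_{d\in D}f(d\bx)\Big)\Big]\nu(d\bx).
\]
This is finite because $D\subset(0,1]$. It is continuously differentiable for $z>0$, and $\Lambda(0+)=0$.

The left side of \eqref{ode} is uniformly bounded on $[z_0,1]$ for each $z_0>0$. Multiply it by $e^{\Lambda(z)}$ and integrate over this interval. Then let $z_0\downarrow0$, using the tightness of $F$. We obtain
\begin{equation}\label{laplace}
E[\chi_Le^{-F}]-E[\chi_L]\,e^{-\Lambda(1)}\to0.
\end{equation}
Here $e^{-\Lambda(1)}$ is the Laplace functional of the claimed limit at $f$. Convergence of these functionals implies convergence in law \cite[Chapter 4]{Kallenberg}. Taking $L=0$ thus proves the limit theorem for $\tilde\bR_v$.

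By the proof of Theorem~\ref{stab}, $\limsup_nP\{\chi_L\ne\one_{\cS_n}\}\to0$ as $L\to\infty$. So \eqref{laplace} gives the same limit conditionally on $\cS_n$.

It remains to replace $\tilde\bR_v$ by $\bR_v$. The convergence just proved shows that $a^{-1}\sum_v\tilde R_v\one\{\tilde R_v>\delta a/3\}$ is tight. By \eqref{loops}, on $\cS_n$ and outside an event of probability $\eta+o(1)$,
\[
\Big|\sum_vf(\bR_v/a)-F\Big|\le\frac{C\eta}a\sum_v\tilde R_v\one\{\tilde R_v>\delta a/3\}+o_P(1).
\]
Letting $\eta\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{index}}

The largest point of $D$ is $1$. By homogeneity, $\nu$ gives no mass to the lines $x_1=x$ and $x_2=x$. The two Fr\'echet limits therefore follow from Theorem~\ref{main}.

By Theorem~\ref{stab} and Proposition~\ref{trees}, the levels in Definition~\ref{def} satisfy $u_n\sim(nH/\tau)^{1/\alpha}$ for sums and $u_n\sim(nH^*/\tau)^{1/\alpha}$ for maxima. Under (A1), both limiting probabilities equal $e^{-\lambda\tau}$, so $\theta=\lambda$. Under (A2), $u_n/a_n\to\infty$, so both equal one and $\theta=0$.

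The second expression in \eqref{theta} is Goldie's formula for the forward tree. To verify it, put $\bar G(x)=P\{W>x\}$ and recall that $W\overset d=1\vee\bigvee_jB_jW_j$. The difference
\[
\one\Big\{1\vee\bigvee_jB_jW_j>x\Big\}-\sum_j\one\{B_jW_j>x\}
\]
is nonpositive for $x\ge1$, and its absolute value has bounded mean. By Fubini's theorem, the expectation in \eqref{theta} equals
\[
\lim_{T\to\infty}\alpha\int_0^Tx^{\alpha-1}\Big(\bar G(x)-\int\bar G(x/u)\,\mu(du)\Big)dx
=\lim_{T\to\infty}\alpha E\int_{Te^{-X}}^Tx^\alpha\bar G(x)\,\frac{dx}x.
\]
Since $x^\alpha\bar G(x)\le1$ and $x^\alpha\bar G(x)\to H_W$, the limit is $\alpha H_WEX=\alpha m'(\alpha)H_W>0$. Finally, the random variable in \eqref{theta} is at most one, and it is smaller than one whenever $\{B_j\}$ is nonempty. Hence $\theta<1$. \qed

\subsection{Proof of Corollary \ref{comm}}

Let $\alpha=\min_i\alpha_i$. The communities remain independent given $\cS_n$. The limiting distribution of the sums has tail asymptotic to $x^{-\alpha}\sum_{i\in\mathcal I}\beta_iH_i$. By Theorem~\ref{index}, the conditional probability that no sum exceeds $xn^{1/\alpha}$ tends to $\exp(-x^{-\alpha}\sum_{i\in\mathcal I}\beta_iH_i\theta_i)$. Definition~\ref{def} gives the first formula. The second follows in the same way with $H_i^*$ in place of $H_i$. \qed

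\end{document}
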